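# Local Ordinal Embedding of Almost Flat Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Local ordinal embedding (LOE) draws a $k$-nearest neighbor graph by minimizing a squared hinge loss with a margin, and is valued for recovering the density of the data. We ask what it converges to when the data are planar only up to orthogonal noise whose size $\sigma$ is far below the neighborhood radius $r\asymp\sqrt{k/n}$. We prove that there is a sharp threshold at $\sigma\asymp r^{3/2}$. Below it, LOE is consistent. Above it, LOE converges to a conformal image of the data, selected by an explicit variational problem. Vanishing noise of constant variance can make LOE square the density. Vanishing noise of varying variance can make it draw a uniform disc as any prescribed Jordan domain with analytic boundary.

## 1. Introduction

This paper concerns ordinal embeddings of graphs that cannot be embedded perfectly. Suppose that all we know about points $Z_1,\dots,Z_n$ is their directed, unweighted kNN graph. The graph encodes the constraints

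$$|Z_i-Z_j|\le |Z_i-Z_l|\quad\text{for } j\in \mathrm{kNN}(i),\ l\notin \mathrm{kNN}(i)\cup\{i\}.\tag{$\star$}$$

Terada & von Luxburg (2014) draw it in the plane by minimizing

$$\mathrm{Err}(Y)=\sum_{(i,j,l)\text{ as in }(\star)}\big(|Y_i-Y_j|+\delta-|Y_i-Y_l|\big)_+^2 .$$

They observe that the margin $\delta>0$ merely fixes the unit of length, and they present density recovery as the main advantage of the method. Their consistency theorem treats the realizable case, where only the zero set of Err matters. For the non-realizable case their evidence is experimental. We ask: *what does LOE converge to if the data are planar up to noise that vanishes in the limit?*

**A conformal limit.** Let $r$ be the neighborhood radius and $\sigma=o(r)$ the size of the noise. Our main contribution is to identify the limit when $\sigma\gg r^{3/2}$. It is an injective conformal map that minimizes an explicit functional, and in general it is not a similarity. We minimize over all configurations in $(\mathbb R^2)^n$ and assume no regularity of the embedding.

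**A sharp threshold.** For $\sigma\ll r^{3/2}$ we prove consistency. Unless the limit functional happens to be minimized by a similarity, this condition is also necessary.

**The role of the margin.** The results have a simple heuristic explanation. Noise blurs the boundary of a neighborhood by a relative amount $\eta=\sigma^2/r^2$. Drawing that neighborhood with radius $\rho$ costs about $k^2(\delta+\rho\eta)^4/\rho^2$. So the margin gives *each neighborhood* a preferred size, set by its own noise level. A conformal map can adjust these sizes while keeping neighborhoods round. The price is that their centers move by a relative amount $r$, which is affordable once $\eta\gtrsim r$.

## 2. Related work

**Ordinal embedding.** Uniqueness and rates for exact embeddings were studied by Kleindessner & von Luxburg (2014), Arias-Castro (2017), and Ellenberg & Jain (2019). The closest earlier statement is Theorem 3 of Terada & von Luxburg (2014). Arias-Castro points out that its proof appears incomplete, and we do not use it. Von Luxburg & Alamgir (2013) and Hashimoto et al. (2015) estimate densities from kNN graphs by other methods. Jain et al. (2016) prove recovery from triplets with independent errors and a known noise model. Vankadara et al. (2019) find that a version of the soft objective performs very well empirically at low noise. We know of no earlier description of the limit of LOE on non-realizable graphs.

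**Continuum limits.** Murray & Pickarski (2024) and Calder et al. (2026) derive limit energies for t-SNE and its relatives. The former obtain a consistent limit for a modified objective. The latter prove convergence of the energy on smooth maps and study the limit problem.

**Techniques.** Passing from a sample to the continuum by a transport map follows García Trillos & Slepčev (2016). The scheme "rigidity, then linearization" comes from elasticity (Friesecke et al., 2002; Dal Maso et al., 2002), as does our injectivity argument (Ciarlet & Nečas, 1987). Step 3 in Section 6 is a relative of nonlocal Korn inequalities (Mengesha & Du, 2014). Stability of conformal maps is treated by Reshetnyak (1994).

## 3. The non-realizable case

### 3.1. A model for almost flat data

We identify $\mathbb R^2$ with $\mathbb C$ and write $x\cdot y$ for the real inner product. Let $\mathcal X\subset\mathbb C$ be compact and convex with nonempty interior $\Omega$. Let $f$ be a probability density and $h$ a noise profile, both positive and Lipschitz on $\mathcal X$. Let $\nu$ be a probability measure on $\mathbb R^d$ that has compact support $\Xi$ and is not a point mass.

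Draw $(X_i,\xi_i)$ i.i.d. from $P=f\,dx\otimes\nu$. We observe the kNN graph of

$$Z_i=\big(X_i,\ \sigma h(X_i)\xi_i\big)\in\mathbb R^{2+d},$$

with ties broken arbitrarily. Put $r=\sqrt{k/(\pi n)}$ and $\eta=\sigma^2/r^2$. Throughout we assume

$$k/n\to0,\qquad k^2/(n\log n)\to\infty,\qquad \eta\to0.\tag{1}$$

The conditions on $k$ are those of Terada & von Luxburg in the plane.

To avoid assuming that the infimum is attained, fix any positive sequence $\varepsilon_n\to0$. We call $\hat Y$ an *LOE solution* if $\mathrm{Err}(\hat Y)\le\inf\mathrm{Err}+\varepsilon_n\delta^2k^3$. Changing $\delta$ only rescales the solutions. We measure errors by

$$\bar\Delta(Y,\varphi)=\frac1n\sum_i\min\{1,|Y_i-\varphi(X_i)|^2\},\qquad \bar\Delta_{sim}(Y)=\inf_{S\text{ similarity}}\bar\Delta(SY,\mathrm{id}).$$

Note that $n\bar\Delta_{sim}$ is a lower bound for the error $\Delta_{sim}$ used by Terada & von Luxburg.

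### 3.2. A limit objective function

For independent $\xi,\xi',\xi''\sim\nu$ define

$$\zeta=\tfrac12\big(|\xi-\xi''|^2-|\xi-\xi'|^2\big),\qquad W(s)=\frac{\mathbb E(1+s\zeta)_+^4}{3s^2},\qquad W(0)=\infty .$$

Let $\mathcal C$ be the set of injective holomorphic or antiholomorphic maps on $\Omega$, and write $|\varphi'|$ for the stretch factor in both cases. The limit objective is

$$J(\varphi)=\int_\Omega f^3h^4\;W\big(|\varphi'|\,h^2\sqrt f\big)\,dx .$$

Let $\mathcal C_0$ consist of the maps that are holomorphic and injective in a neighborhood of $\mathcal X$.

**Proposition 1** (Limit objective).

*(a) $W(s)\asymp s^2+s^{-2}$, and $u\mapsto W(\exp u)$ is strictly convex. Hence $W$ has a unique minimizer $s_*$.*

*(b) $\inf_{\mathcal C_0}J=\inf_{\mathcal C}J$.*

*(c) If some $g\in\mathcal C$ satisfies $|g'|=1/(h^2\sqrt f)$, then $s_*g$ is the unique minimizer of $J$ up to isometries. The image density at $s_*g(x)$ is proportional to $f(x)^2h(x)^4$.*

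*(d) If $h\equiv1$ and $f$ is a strictly monotone function of $\operatorname{Re}x$, then no similarity minimizes $J$.*

*Proof.* (a) The variable $\zeta$ is bounded, symmetric and not a.s. zero. So $\mathbb E(1+s\zeta)_+^4$ lies between $\max\{1,s^4\mathbb E\zeta_+^4\}$ and $C(1+s^4)$. The function $\gamma(u)=\exp(-u/2)+\zeta\exp(u/2)$ satisfies $(\gamma_+^4)''=12\gamma_+^2\gamma'^2+\gamma_+^4$, and $3W(\exp u)=\mathbb E\gamma_+^4$.

(b) Assume that $0\in\Omega$ and that $\varphi\in\mathcal C$ is holomorphic with $J(\varphi)<\infty$. Then $\varphi(\theta x)/\theta$ is in $\mathcal C_0$ for $0<\theta<1$. As $\theta\uparrow1$, the dilates of the integrable function $|\varphi'|^2+|\varphi'|^{-2}$ converge in $L^1$. Dominated convergence gives the claim.

(c) The map $s_*g$ minimizes the integrand pointwise, and $|\varphi'|$ determines $\varphi\in\mathcal C$ up to isometries. The image density is $f/|\varphi'|^2$.

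(d) Perturb $x\mapsto\lambda x$ by setting $\varphi'=\lambda\exp(\epsilon(x-c))$ with $c$ real. For small $|\epsilon|$ we have $\operatorname{Re}\varphi'>0$, so $\varphi$ is injective on the convex set $\Omega$. The derivative of $J$ at $\epsilon=0$ is $\int f^3sW'(s)(\operatorname{Re}x-c)\,dx$, where $s=\lambda\sqrt f$. Since $W'(s)$ has the sign of $s-s_*$, a suitable $c$ gives the integrand one strict sign almost everywhere. □

**Examples.** Let $h\equiv1$ and $f\propto\exp(-2\operatorname{Re}x)$ on the unit square. The minimizer is a multiple of $\exp(x)$. It bends the square into a sector of an annulus and squares the density.

Next let $f$ be uniform on the unit disc, and let $g$ be a Riemann map onto any Jordan domain with analytic boundary. For $h=|g'|^{-1/2}$, the minimizer is a multiple of $g$.

## 4. Local ordinal embedding: the large sample limit

**Theorem 2** (Limit of LOE). *Assume (1), and let $\hat Y$ be LOE solutions.*

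*(a) If $\sigma/r^{3/2}\to0$, then $\bar\Delta_{sim}(\hat Y)\to0$ in probability.*

*(b) If $\sigma/r^{3/2}\to\infty$, choose the unit of length by $\delta=\sigma^2/r$. Then $J$ attains its minimum on $\mathcal C$, and in probability*

$$\inf_{\varphi\in\arg\min J}\bar\Delta(\hat Y,\varphi)\to0,\qquad \frac{\mathrm{Err}(\hat Y)}{nk^2\delta^2\eta^2}\to\min_{\mathcal C}J .$$

*(c) If $\liminf\sigma/r^{3/2}>0$ and no similarity minimizes $J$, then there is $c>0$ such that $\bar\Delta_{sim}(\hat Y)\ge c$ with probability tending to one.*

In the proofs we work at a deterministic resolution $\tau=\tau_n$ satisfying

$$\tau\to0,\qquad\tau\ge\eta,\qquad\tau/r^2\to\infty,\qquad k\tau^2/\log n\to\infty.\tag{2}$$

We set $\delta=r\tau$ and $\overline{\mathrm{Err}}=\mathrm{Err}/(nk^2r^2\tau^4)$. Randomness enters only through Lemma 6, which provides events of probability tending to one. All other statements are deterministic. They concern an arbitrary sequence of samples from these events, and they also hold along subsequences.

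*Proof of Theorem 2.* We use Propositions 3–5 below. By (1), $\sqrt{\log n/k}=o(r)$.

(a) Here $\eta=o(r)$, so we can choose $\tau=o(r)$ satisfying (2) and $\tau^2\ge\varepsilon_nr^2$. Proposition 3(a) gives $\overline{\mathrm{Err}}(\hat Y)=O(1)$, and Proposition 4 applies.

(b) Take $\tau=\eta$. Then $\hat Y$ minimizes $\overline{\mathrm{Err}}$ up to $o(1)$. Propositions 3(b) and 1(b) give $\limsup\overline{\mathrm{Err}}(\hat Y)\le\inf J$. By Proposition 5, every subsequence has a further subsequence that converges, after translations, to some $\varphi\in\mathcal C$ with $J(\varphi)\le\liminf\overline{\mathrm{Err}}(\hat Y)$. This proves all the claims.

(c) Take $\tau=\eta$ again, and let $\varphi_0(x)=\lambda_0x$ minimize $J$ among similarities. Choose $\varphi_1\in\mathcal C_0$ with $J(\varphi_1)<J(\varphi_0)$, and define $\varphi_\epsilon'=\lambda_0^{1-\epsilon}(\varphi_1')^\epsilon$. For small $\epsilon>0$ we have $\operatorname{Re}\varphi_\epsilon'>0$ near $\mathcal X$, so $\varphi_\epsilon\in\mathcal C_0$. Convexity gives $J(\varphi_\epsilon)\le J(\varphi_0)-c\epsilon$, while $\|\varphi_\epsilon''\|_\infty^2=O(\epsilon^2)$. Hence $\limsup\overline{\mathrm{Err}}(\hat Y)<J(\varphi_0)$ by Proposition 3(b). So no limit provided by Proposition 5 is a similarity.

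Suppose that $\bar\Delta_{sim}(\hat Y)\to0$ along a subsequence, and pass to such a limit $\varphi$. Then there are similarities $S_n$ such that every $x\in\Omega$ admits points $y_n\to\varphi(x)$ with $S_n(y_n)\to x$. Using two points $x$, we see that a subsequence of $S_n$ converges to a similarity $S$. Thus $S\circ\varphi=\mathrm{id}$, a contradiction. □

The three ingredients are as follows.

**Proposition 3** (Upper bound). *(a) $\overline{\mathrm{Err}}(X)=O(1)$.*

*(b) Let $\tau=\eta$, $c_0=\limsup r/\eta<\infty$ and $\varphi\in\mathcal C_0$. Then*
$$\limsup\overline{\mathrm{Err}}(\varphi(X))\le J(\varphi)+Cc_0^2\|\varphi''\|_\infty^2 .$$
*The constant $C$ depends on $\varphi$ only through upper bounds for $|\varphi'|$, $1/|\varphi'|$ and $|\varphi''|$ on $\mathcal X$.*

**Proposition 4** (Small loss forces a similarity). *If $\tau=o(r)$ and $\overline{\mathrm{Err}}(Y)=O(1)$, then $\bar\Delta_{sim}(Y)\to0$.*

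**Proposition 5** (Compactness and lower bound). *If $\tau=\eta$ and $\overline{\mathrm{Err}}(Y)=O(1)$, then there are $\varphi\in\mathcal C$ and $c_n\in\mathbb C$ such that, along a subsequence, $\bar\Delta(Y-c_n,\varphi)\to0$ and $J(\varphi)\le\liminf\overline{\mathrm{Err}}(Y)$.*

**Choice of $k$.** The noise is small compared with the neighborhoods as soon as $k\gg n\sigma^2$. Theorem 2 shows that consistency in general requires the stronger condition $k\gg n\sigma^{4/3}$.

## 5. From the graph to a conformal map

### 5.1. Sampling and the upper bound

Put $r_x=r/\sqrt{f(x)}$ and $v=fh^2$. Let $R(x)$ be the radius of the disc around $x$ that has $f$-mass $k/n$. At distance at least $\sqrt r/2$ from $\partial\mathcal X$, the Lipschitz property of $f$ and the implicit function theorem give $R(x)=r_x(1+O(r))$ and $|\nabla R|=O(r)$.

For $w=(x,\xi)$ and $w'=(x',\xi')$ define

$$q(\xi,\xi')=\tfrac12|\xi-\xi'|^2-\tfrac12\int|\xi-\xi''|^2\,\nu(d\xi''),$$
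$$G(w,w')=|x-x'|-R(x)+r_x\eta\,v(x)\,q(\xi,\xi').$$

Then $\zeta=q(\xi,\xi'')-q(\xi,\xi')$. By (2) there is a grid of squares with side $o(r\tau)$ and area $\gg\log n/n$. Let $\mathcal X_n$ be the union of the squares in $\mathcal X$ at distance at least $\sqrt r$ from $\partial\mathcal X$.

**Lemma 6** (Sampling). *With probability tending to one the following hold, with uniform deterministic error terms.*

*(S1) There is a measurable map $\iota$ from $\mathcal X_n\times\Xi$ onto $\{i:X_i\in\mathcal X_n\}$ with $P(\iota=i)=(1+o(1))/n$, $|X_{\iota(w)}-x|=o(r\tau)$ and $|\xi_{\iota(w)}-\xi|=o(1)$.*

*(S2) For some $\gamma_n=o(r\tau)$, the index $\iota(w')$ belongs to $\mathrm{kNN}(\iota(w))\cup\{\iota(w)\}$ if $G(w,w')<-\gamma_n$, and does not if $G(w,w')>\gamma_n$.*

*(S3) The kNN radius $R_i$ of each $Z_i$ is of order $r$. Every annulus around $X_i$ of width $r\tau$ and radius at most $2R_i$ contains $O(k\tau)$ of the $X_j$.*

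*Proof.* Partition $\Xi$ into finitely many sets of positive measure whose diameters tend to zero. Let them shrink so slowly that each product with a grid square has $P$-measure $\gg\log n/n$, uniformly. By Chernoff's bound, every product cell contains $1+o(1)$ times its expected number of points. Split each cell into pieces of equal measure, one for each of its points. This gives (S1).

Write $Z,Z'$ for the points of $\mathbb R^{2+d}$ corresponding to $w,w'$. We always have $0\le|Z-Z'|-|x-x'|\le C\sigma=o(r)$. For $|x-x'|\asymp r$,
$$|Z-Z'|=|x-x'|+\frac{\sigma^2h(x)^2|\xi-\xi'|^2}{2|x-x'|}+o(r\tau).$$
Put $R^*(w)=R(x)+\frac12r_x\eta v(x)\int|\xi-\xi''|^2\,\nu(d\xi'')$. For fixed $\theta\ne0$, the set $\{w':|Z-Z'|\le R^*(w)+\theta r\tau\}$ lies between the sets $\{G(w,\cdot)\le(\theta\pm o(1))r\tau\}$. Since $q(\xi,\cdot)$ has mean zero, its measure is
$$\frac kn\Big(1+(2\theta+o(1))\frac{r\tau}{r_x}\Big).$$
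Chernoff's bound shows that $|R_i-R^*(X_i,\xi_i)|\le|\theta|r\tau$ for all $X_i\in\mathcal X_n$, except with probability $2n\exp(-c\theta^2k\tau^2)\to0$. Letting $\theta\to0$ slowly and using (S1) gives (S2).

Discs of radius of order $r$ centered in the convex body $\mathcal X$ have mass of order $k/n$. So (S3) follows from Chernoff's bound and a union bound over $i$ and over radii that are multiples of $r\tau$. □

Below, $e,e'$ are unit vectors and $de$ is the uniform probability measure on the circle. We will twice use the identity

$$4\int_0^\infty\!\!\int_0^\infty(c-\alpha-\beta)_+^2\,d\alpha\,d\beta=\tfrac13c_+^4.\tag{3}$$

*Proof of Proposition 3.* In part (a) let $\varphi=\mathrm{id}$. Suppose that the triple $(i,j,l)$ contributes to $\mathrm{Err}(\varphi(X))$. Since $\varphi$ is bi-Lipschitz, $|X_i-X_l|=O(r)$. Taylor's formula then gives
$$|X_i-X_l|\le|X_i-X_j|+O(\delta+r^2\|\varphi''\|_\infty)=|X_i-X_j|+O(r\tau).$$
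Also $|X_i-X_j|\le R_i$ and $|X_i-X_l|\ge R_i-O(r\eta)$. So both distances are $R_i+O(r\tau)$, and the triple contributes $O(r^2\tau^2)$. By (S3), each $i$ contributes $O(k^2r^2\tau^4)$. This proves (a).

For (b), the same bound lets us discard the $o(n)$ centers within $2\sqrt r$ of the boundary. By (S1) and (S2), the remaining sum is at most $(1+o(1))n^3$ times a $P^{\otimes3}$-integral over triples of the form
$$x'=x+\big(R(x)-r_x\eta\,(vq(\xi,\xi')+\alpha)\big)e,\qquad x''=x+\big(R(x)-r_x\eta\,(vq(\xi,\xi'')-\beta)\big)e',$$
where $-o(1)\le\alpha,\beta\le O(1)$. Here $\frac nkP(dw')=(2+o(1))\eta\,d\alpha\,de\,\nu(d\xi')$, and likewise for $w''$. With $\lambda=|\varphi'(x)|$, the argument of the hinge is
$$\lambda r_x\eta\Big(\frac{\sqrt f}{\lambda}+v\zeta+\Theta-\alpha-\beta+o(1)\Big),\qquad\Theta=\frac{r_x}\eta\operatorname{Re}\frac{(e-e')\varphi''}{2\varphi'} .$$
By (3),
$$\overline{\mathrm{Err}}(\varphi(X))\le\frac13\int\lambda^2\,\mathbb E\big(\sqrt f/\lambda+v\zeta+\Theta\big)_+^4\,dx+o(1).$$
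Without $\Theta$, the first term on the right equals $J(\varphi)$. Since $\Theta$ is centered and independent of $\zeta$, a second order expansion proves (b). □

### 5.2. Local quantities

Given a configuration $Y$, write $Y(w)=Y_{\iota(w)}$. Call $w'\in\mathcal X_n\times\Xi$ *inner* for $w$ if $G(w,w')<-\gamma_n$, and *outer* if $G(w,w')>\gamma_n$. For $x\in\mathcal X_n$ put

$$\ell(x)=\frac{n^2}{k^2}\int\!\int_{\text{inner}}\!\int_{\text{outer}}\big(|Y(w)-Y(w')|+\delta-|Y(w)-Y(w'')|\big)_+^2\,P(dw'')P(dw')\nu(d\xi),$$

and put $\ell=0$ elsewhere. Lemma 6 gives $nk^2\int f\ell\le(1+o(1))\mathrm{Err}(Y)$. The extra terms with $\iota(w')=\iota(w)$ cost at most a factor $1+1/k$, because each is dominated by the corresponding term of any true neighbor.

Fix a compact convex $K\subset\Omega$ with nonempty interior, and a large constant $L$. Let $\omega_s(x)=\exp(-|x|/s)/(2\pi s^2)$. For $z\in K$ we define four quantities.

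- The *size* $\rho(z)$: $2\rho(z)^2$ is the variance of $Y$ on $B(z,2r_z)\times\Xi$ under normalized $dx\otimes\nu$. We put $\lambda(z)=\rho(z)/r_z$.
- The *local loss* $\Lambda=\omega_{Lr}*\ell$.
- The *distortion* $t=\tau+(\Lambda/\rho^2)^{1/4}$, with $t=\infty$ if $\rho=0$.
- The *smoothed embedding* $T=\chi_r*\int Y(\cdot,\xi)\,\nu(d\xi)$. Here $\chi_r=r^{-2}\chi(\cdot/r)$, and $\chi$ is a fixed smooth radial probability density supported in the disc of radius $(\max f)^{-1/2}$.

Neither $T$ nor $\rho$ depends on $L$. The definitions give

$$\int_Kf\Lambda\le(1+o(1))\,r^2\tau^4\,\overline{\mathrm{Err}}(Y),\qquad\sup_K\Lambda\le C\tau^4\,\overline{\mathrm{Err}}(Y),\tag{4}$$

$$|\nabla T|\le C\lambda,\qquad\delta^2\le C(\Lambda+\rho^2).\tag{5}$$

For the last bound, note that $\delta$ is at most the hinge plus $|Y(w)-Y(w'')|$. Square this and average over $x,x'\in B(z,r_z/4)$ and $\frac32r_z<|x''-z|<2r_z$.

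The mean of $|Y-T(z)|^2$ over $B(z,2r_z)\times\Xi$ is at most $C\rho(z)^2$. Integrating in $z$ and using (S1), we obtain for every $\varphi$ continuous on $\Omega$:

$$\int_K\big(\rho^2+|T-\varphi|^2\big)\to0\quad\Longrightarrow\quad\limsup\bar\Delta(Y,\varphi)\le\int_{\mathcal X\setminus K}f.\tag{6}$$

Both remaining propositions rest on the next statement, which is proved in Section 6.

**Proposition 7** (Local rigidity). *There is $C_0=C_0(f,\nu)$ with the following property. Fix $K$, $L\ge2C_0$ and a sequence of configurations. Then there are $\epsilon_0,C>0$ such that, for large $n$, the following hold on the good set $\{z\in K:t(z)\le\epsilon_0\}$.*

*(i) $|\nabla T-\lambda O|\le C\lambda t$ for some orthogonal matrix $O(z)$, and $|\nabla^2T|\le C\lambda t/r$.*

*(ii) $\delta\le C\rho t$.*

*(iii) If $\tau=\eta$, then $f\Lambda\ge(1-C_0/L)\,r^2\eta^4f^3h^4\,W(\lambda h^2\sqrt f)$.*

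*(iv) $T$ is injective.*

### 5.3. Global consequences

*Proof of Proposition 4.* By (4), $\sup_K\Lambda=O(\tau^4)=o(\delta^2)$. So (5) gives $\rho\ge c\delta$, and $t\to0$ uniformly on $K$. In particular, all of $K$ is good.

By (i), $\det\nabla T$ does not vanish on $K$, and after a reflection it is positive. The complex derivative $A=\partial T$ then satisfies
$$|A|\asymp\lambda,\qquad|\bar\partial T|=o(|A|),\qquad|\nabla A|\le C(t/r)|A|.$$
By (ii), $t\le\tau+(Ct\sqrt\Lambda/\delta)^{1/2}$, and therefore $t\le2\tau+C\sqrt\Lambda/\delta$. With (4) we get $\|t\|_{L^2(K)}=O(\tau)=o(r)$. The planar Poincaré–Sobolev inequality now yields, for the mean $A_K$ of $A$ on $K$,
$$\|A-A_K\|_{L^2}\le C\|\nabla A\|_{L^1}\le C\|t/r\|_{L^2}\|A\|_{L^2}=o(\|A\|_{L^2}).$$
Thus $A/A_K\to1$ in $L^2(K)$. It follows that $T/A_K-c_n\to\mathrm{id}$ in $L^2(K)$ for suitable $c_n$, and that $\int_K\rho^2/|A_K|^2=O(r^2)$. Apply (6) to $Y/A_K-c_n$ and let $K$ exhaust $\Omega$. □

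*Proof of Proposition 5.* **Bounds.** For fixed $\epsilon>0$, the definition of $t$ and (5) give $\rho^2+\delta^2\le C_\epsilon\Lambda$ on $K_\epsilon=\{z\in K:t>\epsilon\}$. By (4),
$$|K_\epsilon|=O(\eta^2),\qquad\int_{K_\epsilon}\lambda^2=O(\eta^4).$$
On the good set, (iii), (4) and $W(s)\ge cs^2$ bound $\int\lambda^2$. So $\nabla T$ is bounded in $L^2_{loc}(\Omega)$. After translations and along a subsequence, $T\to\varphi$ weakly in $H^1_{loc}$ and strongly in $L^2_{loc}$. Since $\epsilon$ is arbitrary, (i) also gives
$$\nabla T-\lambda O\to0\quad\text{in }L^2(K),\tag{7}$$
where we set $O=I$ off the good set.

**No folding.** The sign of $\det O$ could still oscillate. To exclude this, take a disc $B\subset K$ and let $H$ be the harmonic extension of $T|_{\partial B}$. Let $\deg(y)$ be the winding number of $T|_{\partial B}$ around $y$. For almost every $y$, it equals the signed number of preimages of $y$ under $T$, and also under $H$. By (iv), at most one preimage under $T$ is good. The area formula and (7) give
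$$\tfrac12\int_B|\nabla H|^2\ge\int|\deg|\ge\int_{B\setminus K_{\epsilon_0}}|\det\nabla T|-\int_{B\cap K_{\epsilon_0}}|\det\nabla T|=\tfrac12\int_B|\nabla T|^2-o(1).$$
Hence $\|\nabla(T-H)\|_2^2=\|\nabla T\|_2^2-\|\nabla H\|_2^2\to0$. So $\varphi$ is harmonic and $\nabla T\to\nabla\varphi$ strongly in $L^2_{loc}$.

By (7), the product of the real analytic functions $\partial\varphi$ and $\bar\partial\varphi$ vanishes. Therefore $\varphi$ is holomorphic or antiholomorphic on $\Omega$, and $\lambda\to|\varphi'|$ in $L^2_{loc}$.

**Conclusion.** Fatou's lemma, (iii) and (4) give
$$(1-C_0/L)\int_Kf^3h^4\,W(|\varphi'|h^2\sqrt f)\le\liminf\overline{\mathrm{Err}}(Y).$$
Letting $L\to\infty$ and $K\uparrow\Omega$ proves the lower bound. In particular, $\varphi$ is not constant.

For continuous, compactly supported $g\ge0$, (iv) gives $\int_{K\setminus K_{\epsilon_0}}g(T)|\det\nabla T|\le\int g$. In the limit, $\int_\Omega g(\varphi)|\varphi'|^2\le\int g$. So $\varphi$ takes almost every value at most once. Being an open map, it is injective. Finally, $\int_K\rho^2=O(r^2)$, so (6) gives $\bar\Delta(Y,\varphi)\to0$. □

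## 6. Local rigidity of the soft objective

We prove Proposition 7 by contradiction. If it fails, then along a subsequence there are points $z=z_n\in K$ with $t=t(z_n)\to0$ at which (i) or (ii) fails with $C\to\infty$, or (iii) fails. For (iv) we get two such sequences of points. It therefore suffices to verify the conclusions along a further subsequence of any sequence with $t\to0$. We pass to subsequences freely.

Use local coordinates $x\mapsto z+r_zx$, and let $B_M$ be the open disc of radius $M$ around $0$. Put $y(x,\xi)=Y(z+r_zx,\xi)/\rho(z)$, translated to have mean zero on $B_2\times\Xi$. Its mean square there is $2$.

On bounded sets, $\frac nkP=(1+o(1))\,dw/\pi$, where $dw=dx\,\nu(d\xi)$. The rescaled radius $\tilde R=R/r_z$ equals $1+O(r)$ and has gradient $O(r)$. A point $w'$ is inner if $|x-x'|<\tilde R(x)-Ct$, and outer if $|x-x'|>\tilde R(x)+Ct$.

Let $Q=(|y(w)-y(w')|-|y(w)-y(w'')|)_+$. Since $\Lambda\le\rho^2t^4$, for every $M$ we have

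$$\iiint Q^2\,dw''\,dw'\,dw\le C_Mt^4.\tag{8}$$

The integral is over triples in $B_M\times\Xi$ with $w'$ inner and $w''$ outer.

**Step 1: up to an isometry, $y\to x$ in $L^2_{loc}$.**

Suppose that $y$ is bounded in $L^2(B_M\times\Xi)$, as it is for $M=2$. For each $x'\in B_{M+1/2}$, consider the pairs $w,w''\in B_M\times\Xi$ with $|x-x'|<0.9$ and $|x-x''|>1.1$. Their measure is bounded below. By Chebyshev's inequality, at least half of them satisfy $|y(w)|,|y(w'')|\le C$, and for those $Q\ge|y(w')|-3C$. By (8) and induction, there are constants $C_M'$ with
$$\int_{B_M\times\Xi}(|y|-C_M')_+^2\,dw\to0\quad\text{for every }M.\tag{9}$$

Take a weak limit of the images of $dw$ under $w\mapsto(x,y(w))$, and let $\Gamma\subset\mathbb C\times\mathbb C$ be its support. By (9), the fibers of $\Gamma$ are nonempty and locally uniformly bounded. By (8) and the portmanteau theorem, any three points $(x,y),(x',y'),(x'',y'')$ of $\Gamma$ satisfy
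$$|x-x'|<1<|x-x''|\quad\Longrightarrow\quad|y-y'|\le|y-y''|.\tag{10}$$

Let $\psi_0(x)$ be the lexicographically smallest point of the fiber over $x$. This is a Borel function. Apply (10) at $x$, $x+(1-\epsilon)e$ and $x+(1+\epsilon)e'$, and let $\epsilon\to0$, using continuity of translations in $L^1_{loc}$. We find that any two of the functions $D_e(x)=|\psi_0(x+e)-\psi_0(x)|$ agree almost everywhere. Since $D_e(x)=D_{-e}(x+e)$, they are a.e. invariant under every unit translation, hence under every translation. So they a.e. equal a constant $D$.

To remove the null sets, take an ultrafilter on $\mathbb C$ that contains all conull sets and all neighborhoods of $0$. Let $\psi(x)$ be the limit of $p\mapsto\psi_0(x+p)$ along it. Then $(x,\psi(x))\in\Gamma$, and $|\psi(x+e)-\psi(x)|=D$ for *all* $x$ and $e$. The theorem of Beckman & Quarles (1953) states that every map $\mathbb R^2\to\mathbb R^2$ preserving distance one is an isometry. Hence $|\psi(x)-\psi(x')|=D|x-x'|$ for all $x,x'$. For $D=0$ this is immediate.

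If $(x,y)\in\Gamma$, then (10) with center $x+(1-\epsilon)e$ gives, as $\epsilon\to0$, that $|y-\psi(x+e)|\le D$ for all $e$. This forces $y=\psi(x)$, so $\Gamma$ is the graph of $\psi$. Together with (9), we get $y\to\psi$ in $L^2_{loc}$. The normalization gives $D=1$.

After an isometry we may assume $\psi=\mathrm{id}$. Let $S_n\to\mathrm{id}$ be the orthogonal projection of $y$ onto the complex affine functions of $x$ in $L^2(B_3\times\Xi)$. Replace $y$ by $S_n^{-1}\circ y=x+u$. Then (8) still holds, $u\to0$ in $L^2_{loc}$, and $u$ is orthogonal to the complex affine functions on $B_3\times\Xi$.

**Step 2: outliers are negligible.** We claim that for all $M$ and $0<\epsilon<1$,
$$\int_{B_M\times\Xi}|u|^2\,\mathbb 1[|u|>\epsilon]\,dw\le C_{M,\epsilon}\,t^4.\tag{11}$$
Let $|u(w')|>\epsilon$ and $e=u(w')/|u(w')|$. Consider the pairs $w,w''$ with
$$|x'-x-(1-\tfrac\epsilon8)e|<\tfrac\epsilon{16},\qquad1+\tfrac\epsilon{16}<|x''-x|<1+\tfrac\epsilon8,\qquad|u(w)|,|u(w'')|\le\tfrac\epsilon{16}.$$
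Since $u\to0$ locally in measure, their measure is bounded below, uniformly in $w'$. For these pairs, $w'$ is inner and $w''$ is outer. Moreover,
$$Q\ge\big(1-\tfrac\epsilon4+|u(w')|\big)-\big(1+\tfrac\epsilon4\big)\ge\tfrac12|u(w')|.$$
So (8) implies (11).

**Step 3: $u=O(t)$ in $L^2_{loc}$.**

Fix $B=B_M$ with $M\ge3$, and suppose that $N=\|u\|_{L^2(B\times\Xi)}$ satisfies $N/t\to\infty$. Let $U_n=\mathbb 1_Bu/N$, with weak limit $U$.

*Circular averages.* For smooth $\kappa$ on the circle, let $\mathcal M_sF(x)=\int\kappa(e)F(x+se)\,de$. The Fourier transform of $\kappa\,de$ and its gradient are $O((1+|\cdot|)^{-1/2})$ (Stein, 1993, Ch. VIII). Hence $\mathcal M_1$ is compact on $L^2(B)$, and $\|\mathcal M_s-\mathcal M_1\|\le C|s-1|^{1/2}$ for $s$ near $1$.

Round $\tilde R(x)$ to the nearest multiple $R^\circ(x)$ of $t$. On $B$, this function takes $O(1+r/t)$ values. So for bounded $\alpha$, the average with variable radius $R^\circ(x)+t\alpha$ differs from $\mathcal M_1$ by an operator of squared norm $O((1+r/t)(r+t))$. This tends to zero by (2).

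*Strong convergence.* Let $\kappa,\kappa'$ be smooth probability densities on the circle. Let $B'\subset B$ be open with $\overline{B'}+(\operatorname{supp}\kappa\cup\operatorname{supp}\kappa')\subset B$. For a large constant $C_2$ and $\alpha,\beta\in[C_2,C_2+1]$, the point $x'=x+(R^\circ(x)-t\alpha)e$ is inner and $x''=x+(R^\circ(x)+t\beta)e'$ is outer. Write $\mu(u)=\min\{|u|^2,|u|\}$. Expanding the two distances gives
$$e\cdot(u(w')-u(w))-e'\cdot(u(w'')-u(w))\le Q+Ct+C\mu(u(w))+C\mu(u(w'')).$$

Average this over $\alpha,\beta,\xi',\xi''$, $e\sim\kappa$ and $e'\sim\kappa'$. By (8), the average of $Q$ has norm $O(t)$ in $L^2(B'\times\Xi)$, because the averaging measure has density $O(t^{-2})$. By (11), $\|\mu(u)\|_{L^2(B\times\Xi)}\le\epsilon N+C_\epsilon t^2$ for every $\epsilon$. So the averaged right side has norm $o(N)$.

Define $m_\kappa=\int\kappa(e)\,e\,de$ and $\mathcal A_\kappa U(x)=\iint\kappa(e)\,e\cdot U(x+e,\xi')\,de\,\nu(d\xi')$. Exchanging $\kappa$ and $\kappa'$ gives the opposite inequality, so
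$$(\mathcal A_\kappa-\mathcal A_{\kappa'})U_n-(m_\kappa-m_{\kappa'})\cdot U_n\to0\quad\text{in }L^2(B'\times\Xi).\tag{12}$$
The operators $\mathcal A_\kappa$ are compact. Near each point of $\overline B$ there are three admissible densities whose vectors $m_\kappa$ are not collinear. By (12) and a finite cover, $U_n\to U$ strongly. Thus $\|U\|=1$, and $U$ does not depend on $\xi$.

*The limit vanishes.* Mollify $U$ at a scale $\theta<1/4$, and let $\kappa,\kappa'$ concentrate in the limit of (12). For the mollified function $\tilde U$, the number $e\cdot(\tilde U(x+e)-\tilde U(x))$ does not depend on $e$, as long as $x,x+e\in B_{M-\theta}$. By symmetry, it is the same at $x$ and at $x+e$.

Any two points of a convex set containing a closed disc of radius $2$ are joined by unit steps within the set. So this number is a constant $c$. It follows that
$$\tilde U(x+e+e')-\tilde U(x+e')-\tilde U(x+e)+\tilde U(x)$$
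is orthogonal to both $e$ and $e'$. It therefore vanishes for $e'\neq\pm e$, and by continuity for all $e'$.

Using unit steps in $B_{M-\theta}\cap(B_{M-\theta}-e)$, we see that $\tilde U(\cdot+e)-\tilde U$ is constant. Hence $\nabla\tilde U$ is invariant under unit steps, and so it is constant. Since $e\cdot(\nabla\tilde U)e=c$ for all $e$, the map $\tilde U$ is complex affine. Letting $\theta\to0$, so is $U$. Orthogonality on $B_3$ gives $U=0$, contradicting $\|U\|=1$.

This proves $u=O(t)$. By the definition of $\rho$, the scale factor of $S_n$ is then $1+O(t)$. So, after an isometry and with a new meaning of $U_n$,
$$Y(z+r_zx,\xi)=\rho\,\big(x+tU_n(x,\xi)\big),\qquad U_n\rightharpoonup U\ \text{ in }L^2_{loc}.\tag{13}$$
Convolving with $\chi_r$ proves (i).

**Step 4: linearization.**

Let $\eta v(z)/t\to b<\infty$, and let $a$ be any finite number with $0\le a\le\lim\delta/(\rho t)$. For $x\in B_M$ and $\alpha,\beta\in[1/M,M]$, the points
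$$x'=x+\big(\tilde R(x)-t(bq(\xi,\xi')+\alpha)\big)e,\qquad x''=x+\big(\tilde R(x)-t(bq(\xi,\xi'')-\beta)\big)e'$$
are eventually inner and outer, respectively. By (13), the argument of the hinge divided by $\rho t$ is at least
$$a+b\zeta-\alpha-\beta+e\cdot(U_n(w')-U_n(w))-e'\cdot(U_n(w'')-U_n(w))-t|U_n(w'')-U_n(w)|^2-o(1).$$

The maps $x\mapsto x'$ and $x\mapsto x''$ converge in $C^1$ to translations, uniformly in the other variables. So the quadratic term tends to zero in $L^1$, and the linear terms converge weakly in $L^2$ to
$$\Sigma=e\cdot\big(U(x+e,\xi')-U(x,\xi)\big)-e'\cdot\big(U(x+e',\xi'')-U(x,\xi)\big).$$

The integral of $(\cdot)_+^2$ is convex and lower semicontinuous on $L^1$, hence weakly lower semicontinuous. Let $n\to\infty$ and then $M\to\infty$. With $\frac nkP(dw')=(2+o(1))t\,d\alpha\,de\,\nu(d\xi')$ and (3), we obtain
$$1\ge\liminf\frac\Lambda{\rho^2t^4}\ge\frac{\bar F}3,\qquad\bar F=\int\omega F\,dx,\qquad F(x)=\mathbb E(a+b\zeta+\Sigma)_+^4.\tag{14}$$
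Here $\omega=\omega_{L'}$ with $L'=L\lim\sqrt{f(z_n)}$, and $\mathbb E$ averages over $e,e',\xi,\xi',\xi''$.

**Step 5: local displacements cannot absorb the noise.**

Constants in this step depend only on $f$ and $\nu$. We take $C_0$ large enough that $L'\ge1$.

Exchanging $(e,\xi')$ with $(e',\xi'')$ changes the sign of $b\zeta+\Sigma$. Hence $\mathbb E(b\zeta+\Sigma)^4\le2F(x)$. Let $V=U-\int U\,d\nu$. Subtracting from $\Sigma$ its average over $\xi$ leaves $(e'-e)\cdot V(x,\xi)$. Therefore
$$\int|V(x,\xi)|^4\,\nu(d\xi)\le C\big(F(x)+b^4\big).$$

The average of $\Sigma$ over $e$, $e'$ and $x\sim\omega$ equals $p(\xi')-p(\xi'')$, where
$$p(\xi)=\int V(x,\xi)\cdot\int e\,\big(\omega(x-e)-\omega(x)\big)\,de\,dx.$$
Since $|\omega(x-e)-\omega(x)|\le C\omega(x)/L$, we have $\|p\|_{L^4(\nu)}\le C(\bar F^{1/4}+b)/L$. The inequalities of Jensen and Minkowski give
$$\bar F^{1/4}\ge\|(a+b\zeta)_+\|_4-C(\bar F^{1/4}+b)/L.$$
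Also $b\le C\|(a+b\zeta)_+\|_4$, because $\mathbb E\zeta_+^4>0$. With (14), this yields a constant $C_1$ such that
$$1\ge\liminf\frac\Lambda{\rho^2t^4}\ge\Big(1-\frac{C_1}L\Big)\frac13\,\mathbb E(a+b\zeta)_+^4.\tag{15}$$

Take $C_0\ge2C_1$. Then (15) bounds $a$. This proves (ii), and we may take $a=\lim\delta/(\rho t)$.

Now let $\tau=\eta$. If $(a,b)\ne(0,0)$, then (15) shows that eventually
$$\Lambda\ge\Big(1-\frac{C_0}L\Big)\frac{\rho^2}3\,\mathbb E\big(\delta/\rho+\eta v\zeta\big)_+^4 .$$
If $a=b=0$, then $\tau/t\to0$, so $\Lambda/(\rho^2t^4)\to1$, and the same inequality holds. Substituting $\delta=r\eta$ and $\rho=\lambda r/\sqrt f$ gives (iii).

**Step 6: injectivity.**

Suppose that $z\ne z'$, that $T(z)=T(z')$, and that $t\to0$ at both points. Assume $\rho(z)\ge\rho(z')$. In the coordinates of (13), $T/\rho(z)\to\mathrm{id}$ in $C^1_{loc}$. So necessarily $|z-z'|/r\to\infty$.

Take $w$ and $w'$ with $|x|<1/8$ and $1/2<|x'|<3/4$ in local coordinates at $z$. Take $w''$ with $|x''|<1/8$ in local coordinates at $z'$. Then $w'$ is inner and $w''$ is outer. By (13) at both points, all but a vanishing fraction of these triples satisfy
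$$|Y(w)-Y(w')|\ge(\tfrac38-o(1))\rho(z),\qquad|Y(w)-Y(w'')|\le(\tfrac14+o(1))\rho(z).$$
Hence $\Lambda(z)\ge c\rho(z)^2$, contradicting $t(z)\to0$. This proves (iv) and completes the proof of Proposition 7. □

## 7. Conclusion and Discussion

We have determined what the soft objective of local ordinal embedding does on almost flat data. It recovers the density while $\sigma\ll(k/n)^{3/4}$. For $(k/n)^{3/4}\ll\sigma\ll(k/n)^{1/2}$, its limit still preserves angles and neither tears nor folds. The local scale, however, is chosen by a balance between margin and noise, so the displayed density can be wrong by a non-vanishing amount.

Several questions remain open. At $\sigma\asymp r^{3/2}$ we prove inconsistency but do not identify the limit. Our analysis covers planar embeddings, bounded noise and near-global minimizers, and says nothing about the iterates of a particular algorithm. It also leaves out noise as large as the neighborhood radius, which is the regime of the Gaussian mixture experiment of Terada & von Luxburg.
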